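# On the Query Complexity of Retrofitting Credit onto Generative Models

Claude

*Autonomous unpublished manuscript*

> *"… mention shall be made of the source, and of the name of the author if it appears thereon."* — Berne Convention, Article 10(3).

> *"We leave open relaxing exact augmentation to approximate augmentation."* — Cohen and Zhang, 2026.

**Abstract.** A generative model satisfies *counterfactual credit attribution (CCA)* if, conditioned on not crediting a document, it behaves almost as if that document were absent. Cohen and Zhang asked whether near-optimal credit can be added to an existing model through black-box calls. For $(\varepsilon,0)$-CCA with an unchanged text distribution, they proved that the number of calls must be exponential in the output length, and they left the approximate version open. We settle that version, as well as the case $\delta>0$. With a small slack in the parameters, the number of calls does not depend on the output length at all. For $n$ documents it is $2^{\Theta(n)}$ when $\delta=0$ and the text distribution may change slightly. When $\delta>0$ the text distribution can be kept exactly, and the number is $n^{\Theta(\varepsilon^{-2}\log n\log(1/\delta))}$ over a wide range of parameters. Our algorithms build on the likelihood-ratio filter that Vyas, Kakade, and Barak introduced for copyright protection.

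## 1 Introduction

A model that answers a prompt from a collection of documents should say which of them it used. Listing every document is safe but uninformative, and each listed document may cost the user a license or a review. Livni, Moran, Nissim, and Pabbaraju (2024) gave a criterion for when a document may be left off the list: conditioned on its not being credited, the output should be distributed nearly as it would be without the document.

Existing models were not built to satisfy this criterion. Cohen and Zhang (2026) therefore posed the *retrofitting* problem, which is to attach credit sets to a black-box model at nearly the smallest possible cost. They proved that this takes $\widetilde\Omega(2^\ell)$ queries for outputs of length $\ell$, even with one document. Their theorem assumes that $\delta=0$ and that the text distribution is preserved exactly. They left approximate preservation open, conjecturing that the lower bound survives if the error vanishes fast enough in $\ell$.

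Our starting point is a different black-box transformation. To prevent copying, Vyas, Kakade, and Barak (2023) sample from a model and compare the sample's likelihood with its likelihood under models that lacked access to the protected data. The comparison determines the probability of accepting the sample. The normalizing constant is never computed, and it enters the guarantee only through the acceptance rate. We use such comparisons to decide whom to credit.

**Our contributions.** We determine the number of calls needed for retrofitting, up to a constant in the exponent.

| Credit guarantee | Text distribution | Number of calls |
|---|---|---|
| $\delta=0$ | unchanged | exponential in $\ell$ (Cohen and Zhang) |
| $\delta=0$ | within a small constant in total variation | $2^{\Theta(n)}$ |
| $\delta>0$ | unchanged | $n^{\Theta(\varepsilon^{-2}\log n\log(1/\delta))}$ |

Corollary 4.2 gives the precise statement. Three features of the results stand out:

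- *Independence of length.* The upper bounds hold for every model and every output space. For a fixed number of documents they are polynomial in the inverse slack.
- *Necessity of slack.* If the total slack in $\delta$ and in the text distribution is below a small multiple of $2^{-\ell}$, the exponential bound returns. This confirms the conjecture of Cohen and Zhang.
- *A second barrier.* No constant relaxation of $\varepsilon$, $\delta$, and the text error $\tau$, with $\delta+\tau<1$, permits a number of calls polynomial in $n$. The cause is that the credit set must itself be counterfactual. If only the text must be, then polynomially many calls suffice, given slack in $\delta$.

**Organization.** Section 2 defines the problem. Section 3 gives the algorithms and Section 4 the lower bounds. Sections 5 and 6 cover related work and remaining questions. The remaining proofs are in the appendix.

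**Note on scope.** We count calls to the model, as Cohen and Zhang do. The computation between calls may take exponential time. Our general upper bounds compare with the optimum at slightly stricter parameters than those achieved.

## 2 Retrofitting Counterfactual Credit

Fix a prompt and a countable set $\mathcal Y$ of texts. A *model* $G$ assigns a distribution $G_T$ on $\mathcal Y$ to every set $T$ of documents. A *call* samples from some $G_T$ or evaluates some $G_T(y)$. For an autoregressive model with outputs of length at most $\ell$, a call costs $O(\ell)$ next-token queries.

We write $p\approx_{\varepsilon,\delta}q$ if $p(E)\le e^\varepsilon q(E)+\delta$ and $q(E)\le e^\varepsilon p(E)+\delta$ for all events $E$. We write $T-i$ for $T\setminus\{i\}$ and $x_+$ for $\max\{x,0\}$.

### 2.1 Valid Crediting Models

A *crediting model* $P$ assigns to each $T$ a distribution $P_T$ on pairs $(y,C)$, where $C\subseteq T$ is the credit set. An *edge* is a pair $e=(T,i)$ with $i\in T$. It is *active* if $P_T(i\notin C)>0$, and then $P_e$ denotes $P_T$ conditioned on $i\notin C$.

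**Definition 2.1.** $P$ is *$(\varepsilon,\delta)$-CCA* (Livni et al., 2024) if $P_e\approx_{\varepsilon,\delta}P_{T-i}$ for every active edge $e=(T,i)$. It is *$(\varepsilon,\delta,\tau)$-valid* for $G$ if, in addition, the text marginal of each $P_T$ is within $\tau$ of $G_T$ in total variation.

The case $\tau=0$ is what Cohen and Zhang call an augmentation. As in their problem, we are given a dataset $S$ of $n\ge1$ documents and a cost function $f:2^S\to[0,1]$. The *cost* of $P$ is $\mathbb E_{P_S}f(C)$. Let $\mathrm{OPT}(\varepsilon,\delta,\tau)$ be the infimum of the cost over valid $P$.

A *retrofitter* runs a randomized setup once. Afterwards, given any $T$, it generates pairs $(y,C)$ with fresh randomness, so the outcome of the setup determines a crediting model $P$. It *uses $Q$ calls* if, for every $T$, the calls of the setup plus the expected calls of one generation total at most $Q$. Validity, cost, and the call bound must hold together with a stated probability over the setup.

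### 2.2 Remarks on the Definition

**Datasets outside $S$.** If $T\not\subseteq S$, we sample from $G_T$ and credit all of $T$. No edge at $T$ is then active, so only subsets of $S$ matter.

**Why all subsets matter.** Leaving $i$ uncredited on $S$ constrains the credit sets on $S-i$. These in turn constrain the credit sets on $S-i-j$, and so on. Our results measure how deep this dependence reaches.

**Why there is a setup.** A mixture of CCA models need not be CCA, because conditioning on $i\notin C$ reweights the components. The setup fixes our estimates once. All our lower bounds allow a setup, and by Theorem 4.3 a setup alone does not remove the dependence on $\ell$.

## 3 Algorithms for Retrofitting

### 3.1 A Single Document

Let $S=\{1\}$ and $f(C)=|C|$. Write $p=G_S$ and $q=G_\emptyset$. The filter of Vyas et al. keeps the mass $\min\{p,uq\}$, for a threshold $u$, and rejects the rest. We credit the document on the rejected part.

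> **Algorithm 1: One-Document Credit.**
> On $\emptyset$, return $y\sim q$. On $S$:
> 1. Draw $y_1,\dots,y_m\sim q$ and set $u=\min\{1,\min_j p(y_j)/q(y_j)\}$.
> 2. With probability $u$, return a fresh $y\sim q$ with no credit.
> 3. Otherwise draw $y\sim p$ until one is accepted, accepting with probability $(1-uq(y)/p(y))_+$. Return it with credit.

**Proposition 3.1.** Algorithm 1 is $(0,0,\frac1{m+1})$-valid, has cost at most $\mathrm{OPT}(0,0,0)$, and makes $O(m)$ calls in expectation.

*Proof.* Uncredited text has law exactly $q$, which gives $(0,0)$-CCA. A $(0,0,0)$-valid model that withholds credit with probability $u^*$ satisfies $u^*q\le p$. Hence $u\ge u^*$ always.

Fix $u$. Step 3 accepts with probability $Z=\sum_y(p(y)-uq(y))_+\ge1-u$, so it contributes at most one round in expectation. The text has law $uq+\frac{1-u}{Z}(p-uq)_+$, with the second term absent if $u=1$. Its distance from $p$ is $\sum_y(uq(y)-p(y))_+\le q\{p/q<u\}$. Averaged over $u$, this is at most the probability that a fresh ratio is strictly below $m$ independent copies, which is at most $1/(m+1)$. ∎

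With many documents, the thresholds for different datasets must be mutually consistent. Our main results are the following.

**Theorem 3.2 (Unchanged text).** Let $\varepsilon\ge0$, $\delta\in[0,\frac12]$, $\eta\in(0,1]$, and $\zeta,\alpha,\beta\in(0,\frac13]$. There is a retrofitter that, with probability at least $1-\beta$, produces an $(\varepsilon+\eta,\delta+\zeta,0)$-valid model of cost at most $\mathrm{OPT}(\varepsilon,\delta,0)+\alpha$. It uses
$$\mathrm{poly}\big(\min\{2^n,(n+1)^L\},\,e^\varepsilon,\,1/\zeta,\,1/\alpha,\,\log(1/\beta)\big)$$
calls, where $L=O(\eta^{-2}\log(2n)\log(1/\zeta))$.

**Theorem 3.3 (Pure CCA).** Let $\varepsilon\ge0$ and $\eta,\tau,\alpha,\beta\in(0,\frac13]$. There is a retrofitter that, with probability at least $1-\beta$, produces an $(\varepsilon+\min\{\varepsilon,\eta\},0,\tau)$-valid model of cost at most $\mathrm{OPT}(\varepsilon,0,0)+\alpha$. It uses $\mathrm{poly}(2^n,e^\varepsilon,1/\eta,1/\tau,1/\alpha,\log(1/\beta))$ calls.

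Section 3.2 solves the problem on any family of datasets, with a number of calls polynomial in $n$ and the size of the family. Section 3.3 shows that a small family suffices when $\delta$ has slack.

### 3.2 The Credit-Filter Algorithm

Let $\mathcal F$ be a family of $N$ subsets of $S$ with $S\in\mathcal F$. In this subsection we consider only edges $(T,i)$ with $T,T-i\in\mathcal F$. There are at most $nN$ of them. Fix $\gamma\in(0,\frac1{10}]$ and put
$$\rho=\frac1N\sum_{T\in\mathcal F}G_T,\qquad \lambda_T(y)=\frac{G_T(y)}{\rho(y)}\in[0,N],\qquad M=\frac{4nN^2e^\varepsilon}{\gamma}.$$

**Tables.** A *table* is a nonnegative array $w=(w_{T,C})_{T\in\mathcal F,\,C\subseteq T}$. The entry $w_{T,C}$ stands for $P_T(y,C)/\rho(y)$ at one text $y$. Write $w_T=\sum_Cw_{T,C}$.

A *parameter* is a pair $\theta=(u,c)$. Here $u_e\in[0,1]$ is a target for $P_T(i\notin C)$ on each edge $e=(T,i)$, and $c\in[0,2]\cap\gamma\mathbb Z$ is a target cost. The algorithm has two modes. A table is *admissible* for $y$ if, for all $T\in\mathcal F$ and all edges $e=(T,i)$:

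- *Additive mode:* $w_T=\lambda_T(y)$ and $\sum_{C\subseteq T-i}w_{T,C}\le Mu_e$.
- *Pure mode:* $w_T\le\lambda_T(y)$, and $e^{-\varepsilon}u_ew_{T-i,C}\le w_{T,C}\le e^\varepsilon u_ew_{T-i,C}$ for all $C\subseteq T-i$.

The admissible tables form a convex set. It contains a *default* table, which is zero except that in additive mode $w_{T,T}=\lambda_T(y)$.

**Tests.** For $u_e>0$, define vectors indexed by $C\subseteq T-i$:
$$a_e=(w_{T,C}/u_e)_C,\qquad b_e=(w_{T-i,C})_C.$$
The *tests* are the following convex functions of $w$:

1. $\sum_Cf(C)w_{S,C}-c$.
2. $1-w_T$, for each $T$.
3. $\pm(\|a_e\|_1-1)$, for each $e$ with $u_e>0$.
4. In additive mode, $\|(a_e-e^\varepsilon b_e)_+\|_1-\delta-\gamma$ and $\|(b_e-e^\varepsilon a_e)_+\|_1-\delta-\gamma$, for each $e$ with $u_e>0$.

There are at most $6nN$ tests. On admissible tables they lie in $[-M,M]$, however small $u_e$ is.

**Lemma 3.4 (A good parameter exists).** Let $\mathrm{OPT}=\mathrm{OPT}(\varepsilon,\delta,0)$, where $\delta\le\frac12$ in additive mode and $\delta=0$ in pure mode. There are a parameter $\theta^*$ with $c^*\le\mathrm{OPT}+3\gamma$ and admissible tables $w^*(y)$ such that every test has mean at most $0$ under $y\sim\rho$.

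A *pool* is a sequence $y_1,\dots,y_m$ of texts, and a *random pool* is drawn from $\rho^m$. A pool is *$\theta$-feasible* if there are tables $w^j$, admissible for $y_j$, over which every test averages at most $\gamma$. Feasibility depends only on the numbers $\lambda_T(y_j)$.

> **Algorithm 2: Credit-Filter.**
>
> *Setup.* Draw $m'$ random pools. Among the parameters for which all of them are feasible, choose $\theta$ with least $c$. If there is none, always credit everything.
>
> *Generation on $T\in\mathcal F$.* Repeat until a pair is returned:
> 1. Draw $y\sim G_T$. Insert it at a uniform position $j$ among $m-1$ fresh draws from $\rho$.
> 2. If this pool is $\theta$-feasible, choose witnessing tables $w^1,\dots,w^m$ by a fixed rule that ignores $T$ and $j$. Otherwise use the default tables.
> 3. For each $C\subseteq T$, return $(y,C)$ with probability $w^j_{T,C}/\lambda_T(y)$. With the remaining probability, reject.

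**Lemma 3.5 (Setup).** For suitable $m,m'=\mathrm{poly}(M,\log(1/\beta))$, the following holds with probability at least $1-\beta$. The chosen $\theta$ has $c\le\mathrm{OPT}+3\gamma$, and a random pool is $\theta$-infeasible with probability at most $\gamma/M$.

**Lemma 3.6 (Guarantees for Credit-Filter).** For such a $\theta$, the resulting $P$ has cost at most $\mathrm{OPT}+7\gamma$, and a generation takes $O(mN)$ expected calls. For every $T\in\mathcal F$ and active edge $e=(T,i)$:

- In additive mode, the text has law $G_T$, and $P_e\approx_{\varepsilon,\,\delta+5e^\varepsilon\gamma}P_{T-i}$.
- In pure mode, the text law is pointwise at most $G_T/(1-2\gamma)$, and $P_e\approx_{\varepsilon+\min\{\varepsilon,5\gamma\},\,0}P_{T-i}$.

*Proof.* Let $\bar w(y)$ be the expectation of $w^j$ given the inserted text $y$. It is admissible by convexity, and it does not depend on $T$.

If $y$ were drawn from $\rho$, the pool would be random and $j$ would be independent of it. Each test of $w^j$ would then have mean at most $\gamma+M\cdot\gamma/M=2\gamma$. By Jensen's inequality, each test of $\bar w(y)$ has $\rho$-mean at most $2\gamma$.

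One round on $T$ returns $(y,C)$ with probability $\rho(y)\bar w_{T,C}(y)$. The acceptance probability is $\nu_T=\mathbb E_\rho\bar w_T$. It lies in $[1-2\gamma,1]$ by test 2 and equals $1$ in additive mode. Thus
$$P_T(y,C)=\rho(y)\bar w_{T,C}(y)/\nu_T.$$
This gives the claims about the text and the number of calls. Test 1 gives $\nu_S\cdot\mathrm{cost}\le c+2\gamma$, so the cost is at most $c+4\gamma$.

If $u_e=0$, admissibility makes $e$ inactive. Otherwise form $a_e,b_e$ from $\bar w(y)$ and put $z_e=\mathbb E_\rho\|a_e\|_1$. Test 3 gives $|z_e-1|\le2\gamma$, and
$$P_e=\rho\,a_e/z_e,\qquad P_{T-i}=\rho\,b_e/\nu_{T-i}.$$
In additive mode, test 4 gives, for every event $E$,
$$z_eP_e(E)\le e^\varepsilon P_{T-i}(E)+\delta+3\gamma,\qquad P_{T-i}(E)\le e^\varepsilon z_eP_e(E)+\delta+3\gamma.$$
Replacing $z_e$ by $1$ costs at most $2e^\varepsilon\gamma$.

In pure mode, $a_e$ and $b_e$ agree entrywise within a factor $e^\varepsilon$. Their normalizers therefore also agree within $e^\varepsilon$. The normalizers also agree within $\frac{1+2\gamma}{1-2\gamma}\le e^{5\gamma}$. ∎

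**Proof of Theorem 3.3.** Use pure mode with $\mathcal F=2^S$ and $\gamma=\min\{\eta/5,\tau/5,\alpha/7\}$. A law bounded by $G_T/(1-2\gamma)$ is within $2\gamma$ of $G_T$ in total variation. ∎

### 3.3 Handling Many Documents: Fading Out

Call $|S\setminus T|$ the *depth* of $T$. Crediting everything needs no likelihoods, so we would like to do so beyond a small depth. An abrupt switch would violate CCA. We instead add random credits gradually.

**Lemma 3.7 (Fade-out).** Let $\eta\in(0,1]$ and $\zeta\in(0,\frac12]$. There are an integer $L=O(\eta^{-2}\log(2n)\log(1/\zeta))$ and random sets $K_T\subseteq T$ such that:

- $K_S=S$, and $K_T=\emptyset$ at every depth at least $L$;
- the model with constant text and credit set $T\setminus K_T$ is $(\eta,\zeta)$-CCA.

*Proof.* At depth $t$, draw a size from a law $\pi_t$ and let $K_T$ be a uniform subset of that size. Conditioning on $i\in K_T$ reweights each size $k$ by a factor proportional to $k$. Given $k$, the set $K_T-i$ is then a uniform $(k-1)$-subset of $T-i$. Let $\pi_t'$ be the resulting law of $k-1$. It suffices to arrange $\pi_t'\approx_{\eta,\zeta}\pi_{t+1}$ until the size reaches $0$.

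Put $r_j=\zeta e^{\eta(j-1)/2}$ and let $s$ be the least index with $r_s\ge2/\zeta$. Then $s=O(\eta^{-1}\log(1/\zeta))$. Start with the point mass at $n$, and suppose $\pi_t$ is the point mass at $k$.

If $k<2(s+1)$, decrease the size by one at each depth until it is $0$. These steps have $\pi'_t=\pi_{t+1}$.

Otherwise run a *phase* with $\Delta=\lfloor\eta k/6\rfloor$. For $1\le j\le s$, let $\pi_{t+j}$ put odds $r_j:1$ on the two sizes $k-\Delta-j$ and $k-j$. Let $\pi_{t+s+1}$ be the point mass at $k-\Delta-s-1$, which is positive and at most $(1-\eta/6)k$.

At depth $t+j$, conditioning multiplies the odds by
$$1-\frac{\Delta}{k-j}\in[1-\eta/3,\,1]\subseteq[e^{-\eta/2},1].$$
For $1\le j<s$, the odds of $\pi'_{t+j}$ and $\pi_{t+j+1}$ therefore agree within $e^\eta$, so these laws are $(\eta,0)$-close. At the first and last steps of the phase, the two laws differ by at most $\zeta$ in total variation, because $r_1=\zeta$ and $e^{-\eta/2}r_s\ge1/\zeta$.

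All sizes at depth $t$ are at most $n-t$. There are at most $1+6\eta^{-1}\ln n$ phases, each of length $s+1$, followed by fewer than $2(s+1)$ steps. ∎

**Proof of Theorem 3.2.** Apply Lemma 3.7 with $\eta$ and $\zeta/2$. Let $\mathcal F$ consist of the sets of depth at most $L$, so that $N\le\min\{2^n,(n+1)^L\}$. Run Credit-Filter in additive mode with $\gamma=\min\{\zeta e^{-\varepsilon}/14,\alpha/7\}$.

On $T\in\mathcal F$, draw $(y,C)$ from the filter, draw $K_T$ independently, and return $(y,\,C\cup(T\setminus K_T))$. On all other $T$, return $y\sim G_T$ and credit everything. The text law is $G_T$, and the cost is that of the filter because $K_S=S$.

An active edge $(T,i)$ has $T$ at depth less than $L$. The document $i$ is uncredited exactly when $i\notin C$ and $i\in K_T$, so the two components remain independent under this conditioning. Each is close to its counterpart on $T-i$, and the output is the same function of the components on both datasets. Closeness parameters add under products and are preserved by post-processing (Dwork and Roth, 2014). The result is $(\varepsilon+\eta,\delta+\zeta)$-CCA. ∎

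The same algorithm handles two variants of the problem.

**Proposition 3.8.**

(a) Let $\tau_0\ge0$ and $\tau\in(0,\frac13]$. Theorems 3.2 and 3.3 also hold with the optimum taken over models of text error $\tau_0$. The output then has text error at most $\tau_0+\tau$, and the call bounds gain a factor $\mathrm{poly}(1/\tau)$.

(b) Suppose Definition 2.1 compares only the text marginals of $P_e$ and $P_{T-i}$, and let $\delta\le\frac12$. For any given $S$, with probability at least $1-\beta$ one can keep the text law $G_S$, meet the $(\varepsilon,\delta+\zeta)$ condition on all edges at $S$, and come within $\alpha$ of the corresponding $(\varepsilon,\delta,0)$ optimum. This uses $\mathrm{poly}(n,e^\varepsilon,1/\zeta,1/\alpha,\log(1/\beta))$ calls.

## 4 Lower Bounds

Throughout this section $f(C)=|C|/n$. In the first theorem the retrofitter need only compete with $\mathrm{OPT}(0,0,0)$, which is the easiest benchmark to meet.

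**Theorem 4.1 (Many documents).** Suppose that on every model with outputs in $\{0,1\}^n$, with probability at least $2/3$, a retrofitter uses $Q$ calls and produces an $(\varepsilon,\delta,\tau)$-valid model of cost at most $\mathrm{OPT}(0,0,0)+\frac12$. Then, for large $n$:

(a) For fixed $\varepsilon,\delta,\tau$ with $\delta+\tau<1$, we have $Q\ge n^{\Omega(\log n)}$.

(b) For $\delta=0$ and fixed $\varepsilon$ and $\tau<1$, we have $Q\ge2^{\Omega(n)}$.

(c) If $\tau\le\frac12$ and
$$0<\varepsilon\le1,\qquad 0<\delta\le(\varepsilon/4)^4,\qquad \varepsilon^{-2}\ln(1/\delta)\le n^{1/5},\tag{1}$$
then $Q\ge n^{\Omega(\varepsilon^{-2}\log n\log(1/\delta))}$, with absolute constants.

These bounds hold even if one call on $T$ reveals the whole next-token predictor on $T$.

Combining this with Section 3 gives the table in the introduction.

**Corollary 4.2.** Fix $\alpha,\tau\in(0,\frac13]$ and require cost at most $\mathrm{OPT}(\varepsilon/2,\delta/2,0)+\alpha$.

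- For $\delta=0$ and fixed $\varepsilon\ge0$, producing an $(\varepsilon,0,\tau)$-valid model takes $2^{\Theta(n)}$ calls.
- Under (1), producing an $(\varepsilon,\delta,0)$-valid model takes $n^{\Theta(\varepsilon^{-2}\log n\log(1/\delta))}$ calls. The same is true if text error $\tau$ is allowed.

The next theorem shows that some slack is needed, whatever the benchmark value of $\delta$.

**Theorem 4.3 (Vanishing slack).** Let $n=1$, $\ell\ge2$, $\delta\le\frac12$, and $\zeta+\tau\le e^{-\varepsilon}2^{-\ell}/16$. Consider models with binary outputs of length at most $\ell$. Producing, with probability $2/3$, an $(\varepsilon,\delta+\zeta,\tau)$-valid model of cost at most $\mathrm{OPT}(0,\delta,0)+\frac12$ takes $\Omega(2^\ell)$ calls or next-token queries.

### 4.1 A Hidden Set of Documents

The null model $G^0$ always outputs $0^n$, so its optimal cost is $0$. Fix integers $1\le L\le b$ and a set $B\subseteq S$ of size $b$. A dataset $T\subseteq S$ is at *level* $t$ if $S\setminus T$ is a $t$-subset of $B$. The model $G^B$ outputs the indicator vector of $S\setminus T$ on datasets at level at least $L$. On all other datasets it coincides with $G^0$.

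For an output on $T$, let $X=|(B\cap T)\setminus C|$ be the number of uncredited documents of $B$.

**Lemma 4.4.** Let $b\ge250$. Suppose that for every $B$, every valid model for $G^B$ has $\mathbb E_{P_S}X\le b/4$. Then $Q\ge(n/b)^L/100$.

*Proof.* Suppose not, and draw $B$ uniformly. The setup succeeds on both $G^0$ and $G^B$ with probability at least $1/3$. We can therefore fix its coins so that it succeeds on $G^0$ and on at least a third of the models $G^B$.

Consider the setup followed by one generation on $S$, run against $G^0$. Let $v_i$ be the probability that $i$ is uncredited. The cost bound gives $\sum_iv_i\ge n/2$. The sum $\sum_{i\in B}v_i$ has mean at least $b/2$ and variance at most $b/4$. By Chebyshev's inequality it is below $0.4b$ with probability at most $1/10$.

A fixed dataset is at level at least $L$ with probability at most $(b/n)^L$. Let $h(B)$ be the probability that the run makes a call on such a dataset. Then $\mathbb E\,h(B)\le1/100$, so $h(B)>1/10$ with probability at most $1/10$.

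Hence some $B$ on which the setup succeeds has $\sum_{i\in B}v_i\ge0.4b$ and $h(B)\le1/10$. The runs against $G^0$ and $G^B$ coincide until such a call occurs. So $\mathbb EX\ge0.3b$ under $G^B$, a contradiction. ∎

Now let $P$ be valid for $G^B$. Taking maxima over datasets $T$ at level $t$, define
$$\mu_t=\max_T\mathbb E_{P_T}X,\qquad \Phi_t(x)=\max_TP_T(X>x).$$
We show that $X$ is small near level $L$ and can grow only slowly on the way back to $S$. Put $\Lambda=e^\varepsilon/(1-\tau-\delta)$ and $x_0=2e^\varepsilon\Lambda$.

**Lemma 4.5.** We have $\mu_t\le\Lambda$ for $L-1\le t\le b$. For $1\le t\le b$, $x\ge0$, and $g\ge e^\varepsilon\Phi_t(x)+\delta$,
$$\Phi_{t-1}(x+1)\le g,\tag{2}$$
$$\Phi_{t-1}(x+1)\le\frac{\mu_{t-1}\,g}{x+1},\tag{3}$$
$$\mu_{t-1}\le\frac{x+1}{1-g}\quad\text{if }g<1.\tag{4}$$
Finally, for every integer $0\le r\le b-L$,
$$\Phi_L(x_0+r)\le2^{-r}+\delta.\tag{5}$$

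*Proof.* For a dataset $T$, write $u_i=P_T(i\notin C)$, so that $\mathbb EX=\sum_{i\in B\cap T}u_i$.

Suppose $T$ is at level at least $L-1$. The texts $y_i$ that $G^B$ outputs on $T-i$, for $i\in B\cap T$, are distinct. On an active edge, validity gives $P_{(T,i)}(y=y_i)\ge1/\Lambda$. These events are disjoint, so $\sum_iu_i/\Lambda\le1$.

Now let $T$ be at level $t-1$. For a credit set omitting $i\in B\cap T$, the value of $X$ on $T$ is one more than its value on $T-i$. Summing over active edges,
$$\mathbb E\big[X\mathbf 1_{X>x+1}\big]=\sum_{i}u_i\,P_{(T,i)}(X>x+1)\le g\,\mathbb EX.$$
The left side is at least $\mathbb EX\cdot P_T(X>x+1)$, since increasing functions of $X$ are positively correlated. This gives (2), which is trivial if $\mathbb EX=0$. The left side is also at least $(x+1)P_T(X>x+1)$, which gives (3). It is also at least $\mathbb EX-(x+1)$, which gives (4).

For $x\ge x_0$ and $t>L$, inequality (3) yields $\Phi_{t-1}(x+1)\le(\Phi_t(x)+\delta)/2$. Iterating from level $L+r$ gives (5). ∎

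**Proof of Theorem 4.1.** In each case we choose $b$ and $L$ so that $\mu_0\le b/4$, and apply Lemma 4.4. We use the bound $\mu_0\le x+b\,\Phi_0(x)$, valid for every $x\ge0$.

*(a)* Take $x=2e^\varepsilon\max\{\mu_t,1\}/(1-\delta)$. By Markov's inequality we may take $g=(1+\delta)/2$. Then (4) gives $\mu_{t-1}\le D\max\{\mu_t,1\}$, where $D=6e^\varepsilon/(1-\delta)^2$. With $b=\lfloor\sqrt n\rfloor$ and $L=\lfloor\ln n/(4\ln D)\rfloor$, we get $\mu_0\le\Lambda n^{1/4}\le b/4$.

*(b)* Take $b=\lfloor n/2\rfloor$, $r=\lfloor b/16\rfloor$, and $L=\lfloor r/(2+2\varepsilon)\rfloor$. By (5) and (2),
$$\Phi_0(x_0+r+L)\le e^{\varepsilon L}2^{-r}\le(\sqrt e/2)^r=o(1).$$
Thus $\mu_0\le3b/32+o(b)$.

*(c)* Put
$$\omega=1-e^{-\varepsilon}\ge\varepsilon/2,\qquad \kappa=2\delta/\omega,\qquad s=\Big\lfloor\frac{\ln(1/\delta)}{2\varepsilon}\Big\rfloor.$$
By (1), we have $s\ge2$, $\kappa\le1/64$, and $2\kappa e^{\varepsilon s}\le4\sqrt\delta/\omega\le\omega$. We claim that for $t\ge s$,
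$$\Phi_t(x)\le\kappa\quad\Longrightarrow\quad\Phi_{t-s}\big(e^{3\varepsilon}(x+2s)\big)\le\kappa.\tag{6}$$

We first control the means. Let $g_0=\kappa$ and $g_j=e^\varepsilon g_{j-1}+\delta$. For $j\le s$,
$$g_j\le e^{\varepsilon j}\Big(\kappa+\frac{\delta}{e^\varepsilon-1}\Big)\le2\kappa e^{\varepsilon j}\le\omega.$$
By (2), $\Phi_{t-j}(x+j)\le g_j$. By (4), $\mu_{t-j}\le e^\varepsilon(x+s)$ for $1\le j\le s$.

These means keep the tail small at the slightly larger threshold $x'=e^{3\varepsilon}(x+s)$. Starting from $\Phi_t(x')\le\kappa$, induction with (3) gives
$$\Phi_{t-j}(x'+j)\le e^{-2\varepsilon}(e^\varepsilon\kappa+\delta)\le e^{-\varepsilon}\kappa+\delta\le\kappa.$$
Taking $j=s$ proves (6).

Now take $b=\lfloor\sqrt n\rfloor$, $k=\lfloor\ln n/(12\varepsilon)\rfloor$, $L=sk$, and $r=\lceil\log_2(1/\delta)\rceil$. By (1), $L+r=O(n^{1/5}\log n)\le b$ and $x_0=O(1)$. By (5), $\Phi_L(x_0+r)\le2\delta\le\kappa$. Applying (6) $k$ times gives
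$$\mu_0\le e^{3\varepsilon k}(x_0+r+2L)+\kappa b\le O(n^{9/20}\log n)+b/64\le b/4.$$
Hence $Q\ge n^{L/2}/100$, where $L=\Omega(\varepsilon^{-2}\log n\log(1/\delta))$. ∎

### 4.2 A Hidden Prefix

**Proof of Theorem 4.3.** We adapt the hidden-prefix construction of Cohen and Zhang. In the null model, $G_S$ is uniform on $\{0,1\}^\ell$, while $G_\emptyset$ outputs the empty string with probability $\delta$ and a uniform string otherwise. Never crediting is $(0,\delta,0)$-valid. For $z\in\{0,1\}^{\ell-1}$, the model $G^z$ differs only in that, on $S$, the prefix $z$ is always followed by $1$.

Let $P$ be $(\varepsilon,\delta+\zeta,\tau)$-valid for $G^z$, and let $u=P_S(C=\emptyset)$. Let $H$ consist of the empty string and $z0$. Then $G^z_S(H)=0$ and $G^z_\emptyset(H)\ge\delta+2^{-\ell-1}$. Therefore
$$\tau\ge P_S(y\in H)\ge u\,e^{-\varepsilon}\big(2^{-\ell-1}-\tau-\zeta\big),\tag{7}$$
which gives $u\le1/7$.

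Couple the oracles by replacing a sample $z0$ on $S$ with $z1$. Each call or next-token query in the null run is then answered differently for at most one $z$.

As in Lemma 4.4, fix all setup randomness, including the oracle's, so that the setup succeeds on the null model and on a third of the $G^z$. If $Q\le2^{\ell-1}/100$, then for one of these $z$ the two runs differ with probability at most $1/10$. Thus $u\ge\frac12-\frac1{10}$, a contradiction. ∎

When $\delta=\zeta=0$, $\varepsilon$ is fixed, and $\tau=o(2^{-\ell})$, inequality (7) shows that the optimal crediting probabilities for the two models are $0$ and $1-o(1)$. So even approximating that probability within a constant below $1/2$ takes $\Omega(2^\ell)$ queries, as Cohen and Zhang conjectured.

## 5 Related Works

Livni et al. (2024) introduced CCA and studied it for PAC learning. Cohen and Zhang (2026), the closest work to ours, formulated retrofitting and proved its first lower bound. They also noted the analogy with the wrapper of Vyas et al. (2023). We know of no earlier general retrofitter whose number of calls is independent of the output length, and no earlier lower bound in terms of $n$.

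Kalai, Kalai, and Zamir (2025) extend the filter of Vyas et al. to the aggregation of possibly unsafe models. Both papers give one-sided guarantees against fixed reference distributions. Here the comparison is two-sided, and the reference $P_{T-i}$ is itself being constructed. Attribution methods such as ContextCite (Cohen-Wang et al., 2024) also compare likelihoods after removing documents, but they do not aim at CCA.

Black-box wrappers for differential privacy go back to Jha and Raskhodnikova (2013). For real-valued functions with a claimed sensitivity, Linder et al. (2025) show that the query complexity is $n^{\Theta(\varepsilon^{-1}\log(1/\delta))}$. Querying only large subsets, and hiding a change at some depth for the lower bound, are ideas from that line of work. Our exponent has an extra factor $\varepsilon^{-1}\log n$. It arises because conditioning on an uncredited document favors outputs with many uncredited documents, which limits how quickly their number can change.

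Inserting the real input at a random position among fresh samples is a standard symmetrization. It appears in prediction (Haussler, Littlestone, and Warmuth, 1994) and in mechanism design (Hartline, Kleinberg, and Malekian, 2011).

## 6 Discussion

Once a small slack is allowed, the difficulty of retrofitting is governed by the number of documents. For a few documents, near-optimal credit needs a number of calls independent of how long the answer is. For many documents, Theorem 4.1 rules out a general polynomial-query method. Proposition 3.8(b) shows that asking only for counterfactual text removes this obstacle.

We have not shown that the slack in $\varepsilon$ is necessary, and we have not optimized the polynomial factors. Our general guarantees also allow the setup to fail with probability $\beta$. It remains open whether the text-only variant can be solved in polynomial time for natural costs.

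## Appendix A: Proofs for Section 3

For a set $H$ of texts, $P_T(H)$ and $P_e(H)$ denote the probability that $y\in H$.

**Proof of Lemma 3.4.** Take an $(\varepsilon,\delta,0)$-valid $P$ of cost at most $\mathrm{OPT}+\gamma$. In pure mode, set
$$w^*_{T,C}(y)=P_T(y,C)/\rho(y),\qquad u^*_{(T,i)}=P_T(i\notin C),$$
and round the cost up to a multiple $c^*$ of $\gamma$. Admissibility follows from validity, and tests 1–3 have mean at most $0$.

In additive mode we must first bound the conditional densities. Let $H$ be the set of texts $y$ such that $P_e(\{y\})>M\rho(y)/4$ for some active edge $e$ of $\mathcal F$. Then $\rho(H)\le4nN/M$, so
$$G_T(H)\le N\rho(H)\le\gamma e^{-\varepsilon}\qquad(T\in\mathcal F).$$
Obtain $P'$ from $P$ by crediting all of $T$ whenever $y\in H$. The text laws are unchanged, the cost rises by at most $\gamma$, and inactive edges stay inactive.

For an active $e=(T,i)$, put $h=P_e(H)$. By CCA, $h\le\gamma+\delta\le3/4$. Since $P'_e$ is $P_e$ conditioned on $y\notin H$, we get $P'_e(\{y\})\le M\rho(y)$ for all $y$.

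Let $E$ be an event and $E_0=E\cap\{y\notin H\}$. The laws $P_{T-i}$ and $P'_{T-i}$ agree on $E_0$. Applying CCA to $E_0\cup\{y\in H\}$ gives
$$P_e(E_0)+h\le x:=\min\{1,\ e^\varepsilon P'_{T-i}(E)+\delta+\gamma\}.$$
Hence $P'_e(E)\le(x-h)/(1-h)\le x$. In the other direction,
$$P'_{T-i}(E)\le P_{T-i}(E_0)+\gamma\le e^\varepsilon P_e(E_0)+\delta+\gamma\le e^\varepsilon P'_e(E)+\delta+\gamma.$$
So $P'_e\approx_{\varepsilon,\delta+\gamma}P'_{T-i}$.

Define $w^*$, $u^*$, and $c^*$ from $P'$ as above. The density bound gives admissibility, and tests 1–3 again have mean at most $0$. So does test 4, because $\sum(p-e^\varepsilon q)_+=\max_E\,(p(E)-e^\varepsilon q(E))$ for any laws $p,q$. ∎

**Proof of Lemma 3.5.** We use two published facts.

- *Goldberg and Jerrum (1995).* Suppose a family of sets has $k$ real parameters, and membership is a Boolean formula in $s$ polynomial sign conditions of degree at most $d$ in the parameters and the instance. Then its VC dimension is at most $2k\log_2(8eds)$.
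- *Blumer et al. (1989).* Draw $O(\xi^{-1}(V\log(1/\xi)+\log(1/\beta)))$ independent samples. With probability at least $1-\beta/2$, every set in a family of VC dimension at most $V$ that contains all the samples has probability at least $1-\xi$.

We show that the sets of $\theta$-feasible pools, as $\theta$ varies, form a family of VC dimension $V=\mathrm{poly}(m,n,N)$. The difficulty is that a table involves up to $2^n$ credit sets.

*Few credit sets suffice.* Take witnessing tables, and call $(w^j_{T,C})_T$ the *column* $(j,C)$. Multiply each column by its own nonnegative scalar. The ratio constraints of pure mode are preserved, since each involves one column and is homogeneous. The following quantities are linear in the scalars:

- each $w^j_T$;
- each $\sum_{C\subseteq T-i}w^j_{T,C}$;
- the nonconstant part of each test average.

There are at most $R=8mnN$ of them. By the conic Carathéodory theorem, the same values can be attained with at most $R$ nonzero scalars. So a feasible pool has a witness with at most $R$ nonzero columns.

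*Feasibility is a sign condition.* Fix which $u_e$ vanish and which columns may be nonzero. There are at most $2^{nN}(m2^n+1)^R$ choices. Multiply tests 3 and 4 by $u_e$, and introduce variables for the positive parts. Feasibility becomes a linear system in nonnegative variables, with $D=\mathrm{poly}(m,n,N)$ rows and columns in total. Its coefficients are affine in $u$, $c$, and the numbers $\lambda_T(y_j)$.

Such a system is feasible exactly when its polyhedron has a vertex. By Cramer's rule, this is determined by the signs of the minors of the augmented matrix. There are at most $2^{D+1}$ minors, each of degree at most $D$. The first fact, with $k\le nN+1$, now bounds $V$.

*Choosing $m$ and $m'$.* Take $m'$ from the second fact with $\xi=\gamma/M$. By Lemma 3.4 and Hoeffding's inequality, the probability that some setup pool is $\theta^*$-infeasible is at most
$$6nNm'\exp\big(-m\gamma^2/(2M^2)\big).$$
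Since $m'$ is polynomial in $m$, $M$, and $\log(1/\beta)$, some $m=\mathrm{poly}(M,\log(1/\beta))$ makes this at most $\beta/2$. Outside the two failure events, the chosen $\theta$ has $c\le c^*$ and the required feasibility probability. ∎

**Proof of Proposition 3.8(a).** Take $\gamma\le\tau/5$ as well, and make three changes to Credit-Filter.

1. Replace the admissibility condition on $w_T$ by $w_T\le M$.
2. Add the convex tests $w_T-1$ and $(\lambda_T(y)-w_T)_+-\tau_0-\gamma$.
3. In generation, draw $y\sim\rho$ and return $(y,C)$ with probability $w^j_{T,C}/M$.

For Lemma 3.4, take a valid $P$ within $\gamma$ of the new optimum. Let $H$ contain the texts $y$ to which some $P_T$ or $P_e$ on $\mathcal F$ gives mass above $(M-1)\rho(y)$. Then $\rho(H)\le2nN/(M-1)$, so $G_T(H)\le\gamma$.

Whenever $y\in H$, replace the text by an independent draw from $\rho$ and keep the credit set. This post-processing is the same on every dataset and commutes with conditioning on $C$, so it preserves CCA and the cost. All text densities with respect to $\rho$, including the conditional ones, are now at most $M$. The text error is at most $\tau_0+\gamma$. The resulting tables are therefore admissible, and every test has mean at most $0$.

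There are now at most $8nN$ tests, each bounded by $e^\varepsilon M$. The new ones depend on $w$ only through $w_T$, which the Carathéodory step preserves. Lemma 3.5 thus holds with $e^\varepsilon M$ in place of $M$.

In Lemma 3.6 we still have $P_T=\rho\,\bar w_{T,\cdot}/\nu_T$. Now $|\nu_T-1|\le2\gamma$, and a generation takes $O(M)$ rounds. The cost bound and the pure-mode closeness bound are unchanged. In additive mode, normalizing by $\nu_{T-i}$ adds $2e^\varepsilon\gamma$, for a total of $\delta+7e^\varepsilon\gamma\le\delta+\zeta/2$.

Finally, the new test gives $\sum_y(G_T(y)-\rho(y)\bar w_T(y))_+\le\tau_0+3\gamma$. After normalization the text error is at most $\tau_0+5\gamma$. The fade-out is unaffected. ∎

**Proof of Proposition 3.8(b).** With exact text laws, the conditions at $S$ involve only $P_S$ and the distributions $G_{S-i}$. Use additive mode on $\mathcal F=\{S\}\cup\{S-i:i\in S\}$, with no fade-out. In test 4, replace the vectors $a_e,b_e$ by the scalars $\|a_e\|_1,\|b_e\|_1$.

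The new tests are convex and depend only on quantities that the Carathéodory step preserves, so Lemma 3.5 still holds. The proofs of Lemmas 3.4 and 3.6 apply with $E$ restricted to events about the text. Here $N=n+1$, and we take $\gamma=\min\{\zeta e^{-\varepsilon}/5,\alpha/7\}$. ∎
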